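# Memory Requirements of Iterative Methods for Split Variational Inclusion and Fixed Point Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many vectors an iteration must store in order to find a common solution of a split variational inclusion and the fixed point problem for a sequence $\{T_n\}$ of nonexpansive mappings. The lower bounds apply to all deterministic methods that handle vectors through evaluations, affine combinations and distances, with unlimited scalar memory. Suppose that a solution exists and that $T_nx\to x$ holds only at common fixed points. In infinite dimension, a method that uses only $T_n$ from the family at step $n$ can converge for all such problems if and only if its memory budget tends to infinity. Arbitrarily slow growth is enough. We give the corresponding characterization for every prescribed schedule of access to the mappings, when at least two vectors may be stored. We also show that every additional vector helps. With $m$ stored vectors, in dimension at least $2m$, the optimal worst-case sum of squared residuals and quadratic variation over $N$ steps has order $N^{1/(2m+1)}$, up to a factor polynomial in $m$.

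**Index Terms**—Split variational inclusion, nonexpansive mappings, AKTT-condition, shrinking projection method, limited memory, lower bounds.

## I. Introduction

The split feasibility problem of Censor and Elfving [11] asks for a point of one convex set whose image under a linear map lies in another. Byrne's CQ-algorithm [9] solves it without inverting a matrix. Moudafi [21] and Byrne, Censor, Gibali and Reich [10] replaced the sets by zero sets of monotone operators. This leads to the problem

$$\text{find } x\in H_1 \text{ with } 0\in B_1x \text{ and } 0\in B_2(Ax). \tag{1}$$

Here $H_1,H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a nonzero bounded linear operator, and $B_1,B_2$ are maximal monotone. We write $\Gamma$ for the solution set. The basic step for (1) is

$$G=J_\lambda^{B_1}\bigl(I+\gamma A^*(J_\lambda^{B_2}-I)A\bigr),$$

where $J_\lambda^B=(I+\lambda B)^{-1}$, $\lambda>0$ and $0<\gamma<1/\|A\|^2$.

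Kazmi and Rizvi [17] added one fixed point constraint and obtained strong convergence by viscosity approximation [20]. Nimana and Petrot [22] added a sequence $\{T_n\}$ of nonexpansive mappings, with common fixed point set $\Omega$. For a constant step size and a contraction $f$, their two schemes read

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_nGx_n, \tag{2}$$

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\frac{\sum_{i\le n}\omega_iT_iGx_n}{\sum_{i\le n}\omega_i}. \tag{3}$$

Scheme (2) uses each mapping once. Its analysis requires the summability condition of Aoyama, Kimura, Takahashi and Toyoda [1], known as the AKTT-condition. Scheme (3), based on Bruck's averages [8], needs no such condition, but it returns to every mapping forever.

The shrinking projection method of Takahashi, Takeuchi and Kubota [24] offers a third possibility. It uses each mapping once, and its proof needs only the closedness condition

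$$T_nx\to x\quad\Longrightarrow\quad x\in\Omega. \tag{C}$$

See also [7] for this type of hypothesis. The method stores a new half-space at every step. Haugazeau's method [15] compresses the old half-spaces into one, but its convergence theory requires stronger assumptions on the sequence or on its ordering [3], [12].

Thus the known methods assume more, revisit old mappings, or use growing memory. We prove that, for deterministic coordinate-free methods, one of these costs is unavoidable.

- Under (C), memory that grows arbitrarily slowly suffices for convergence to the nearest solution (Theorem 1).
- In infinite dimension, no method with bounded memory that uses only $T_n$ at step $n$ solves all consistent problems satisfying (C), even weakly (Theorem 2).
- In infinite dimension, we characterize all prescribed access schedules and memory budgets of at least two vectors that permit convergence under (C) (Theorem 3).
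- In dimension at least $2m$, we find the exact exponent $1/(2m+1)$ governing the residuals and oscillations of the best one-pass method with $m$ vectors (Theorem 4).

Familiar divergence examples, such as [16], [18] and the recent [5], concern particular iterations. Memory lower bounds in convex optimization, such as [19], count bits and concern the number of queries needed for a given accuracy. We know of no earlier result showing that convergence itself requires an unbounded number of vectors, or giving the hierarchy of Theorem 4.

Several ingredients are borrowed. The aggregation of half-spaces is Haugazeau's, and retaining a limited number of cuts is standard in level methods [6]. Storing states at several scales resembles checkpointing [14]. Turning a vector by many small projections is a device used in [16] and [18]. Quadratic variation is an established quantitative form of convergence in ergodic theory; see [2]. The main new ingredient is a recursive choice of projections that makes each scale of oscillation occupy a separate stored direction.

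## II. Preliminaries

We use standard facts about resolvents, metric projections and demiclosedness from [4]. Throughout, the mappings $T_n:H_1\to H_1$ are nonexpansive and $F=\Omega\cap\Gamma$. This set is closed and convex. The following fact is well known.

**Lemma 1** The mapping $G$ is nonexpansive and fixes every point of $\Gamma$. If $z\in\Gamma$ and $\|Gx-z\|=\|x-z\|$, then $x\in\Gamma$.

*Proof:* Put $S=I-J_\lambda^{B_2}$ and $v(x)=x-\gamma A^*SAx$. Since $S$ is firmly nonexpansive,

$$\|v(x)-v(x')\|^2\le\|x-x'\|^2-\gamma\|SAx-SAx'\|^2.$$

Hence $G$ is nonexpansive. For $z\in\Gamma$ we have $SAz=0$ and $Gz=z$. Firm nonexpansiveness of $J_\lambda^{B_1}$ then gives

$$\|Gx-z\|^2\le\|x-z\|^2-\gamma\|SAx\|^2-\|v(x)-J_\lambda^{B_1}v(x)\|^2.$$

If $\|Gx-z\|=\|x-z\|$, it follows that $SAx=0$ and $x=J_\lambda^{B_1}x$. ∎

A problem is ***admissible*** if $F\ne\emptyset$ and (C) holds. Condition (C) is satisfied whenever $T_n$ converges pointwise to a mapping $T$ with $\mathrm{Fix}(T)=\Omega$. In particular, it follows from the AKTT hypothesis of [22]. It also holds if every member of the sequence occurs infinitely often, with arbitrary gaps.

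We now specify the methods under consideration. Fix finite sets $W_n\subset\mathbb N$, called the ***schedule***, and positive integers $m_n$, called the ***budget***.

At the beginning of step $n$, a ***method*** holds a list of at most $m_n$ points of $H_1$. One of them is the iterate $x_n$. The initial list does not depend on the problem. During step $n$, the method performs finitely many operations of the following kinds:

(i) it appends an affine combination of points in the list;

(ii) it appends $Gq$, or $T_iq$ with $i\in W_n$, for a point $q$ in the list.

It then keeps at most $m_{n+1}$ points and designates one as $x_{n+1}$. All choices are deterministic. They may depend in any way on $n$ and on all distances observed so far between points that were in the list together. Scalar memory, scalar computation and temporary storage within a step are unrestricted. No continuity is assumed.

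A method is ***one-pass*** if $W_n=\{n\}$ for all $n$. It is an ***$m$-point method*** if $m_n=m$ for all $n$.

For constant $f$, both (2) and (3) are two-point methods, and (2) is one-pass. The definition also covers Mann, Ishikawa and Haugazeau iterations, inertial terms, Anderson acceleration, line searches based on distances, and restarts. General linear combinations are included by counting the origin as a stored point.

For a finite sequence, its ***quadratic variation*** is

$$\mathrm{Var}(x_1,\dots,x_N)=\max_{1\le n_0<\dots<n_l\le N}\ \sum_{i=1}^{l}\|x_{n_i}-x_{n_{i-1}}\|^2.$$

Finally, let $K(a,b)=\{v:\langle v-b,a-b\rangle\le0\}$. Thus

$$v\in K(a,b)\iff \|v-a\|^2\ge\|b-a\|^2+\|v-b\|^2. \tag{4}$$

## III. Convergence Results

We begin with an algorithm that retains one aggregated half-space for each of several scales.

**Algorithm** Choose a nondecreasing budget $\{m_n\}$ and radii $\infty\ge r_1\ge r_2\ge\dots\ge0$. At step $n$, the list is $a^1,\dots,a^m$, where $m=m_n$ and $a^m=x_n$. Initially all entries equal $x_1$. Compute

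$$\begin{aligned}
y_n&=T_nGx_n,\\
C_n&=K\Bigl(x_n,\frac{x_n+y_n}{2}\Bigr)\cap\bigcap_{j=2}^{m}K(a^1,a^j),\\
b_n&=P_{C_n}a^1.
\end{aligned} \tag{5}$$

Apply the first of the following rules that fits.

(R1) If $\|b_n-x_n\|<r_m$, leave the list unchanged.

(R2) If $\|b_n-a^1\|\ge r_1$, replace every entry by $b_n$. We call this a *restart*.

(R3) Replace by $b_n$ each entry $a^j$ with $\|b_n-a^j\|\ge r_j$.

Then append $m_{n+1}-m_n$ copies of the last entry.

The point $b_n$ is an affine combination of $a^1,\dots,a^m,y_n$, with coefficients determined by their mutual distances. Hence this is a one-pass method.

**Theorem 1** Let $m_n\ge2$ be nondecreasing with $m_n\to\infty$. Take $r_1=\infty$ and $r_j=2^{-j}$ for $j\ge2$. If $F\ne\emptyset$, then the sequence generated by (5) converges strongly to a point $p\in\Gamma$ with $T_np\to p$. If (C) also holds, then $p=P_Fx_1$.

The growth of the budget cannot be dispensed with. In the next theorem we take $B_1=0$ and $B_2=0$, so that $G=I$.

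**Theorem 2** Let $H_1$ be infinite-dimensional, and consider a one-pass $m$-point method. Suppose that it converges weakly to a point of $\Omega$ whenever the $T_n$ are the projections onto a decreasing, eventually constant sequence of nonempty closed affine subspaces.

Then there are a $2m$-dimensional affine subspace $Z$, a point $z\in Z$ and lines $\ell_n\subset Z$ through $z$ such that:

(i) the mappings $T_n=P_{\ell_n}$ satisfy (C), and $\Omega=\{z\}$;

(ii) the iterates remain in $Z$ and do not converge, even weakly.

The sequences in the hypothesis satisfy the AKTT-condition trivially. Thus any method of this kind that handles those simplest cases fails on some admissible problem.

Allowing other schedules gives a complete characterization.

**Theorem 3** Let $H_1$ be infinite-dimensional. Fix a schedule $\{W_n\}$ and a budget with $m_n\ge2$. The following are equivalent.

(i) Some method converges weakly to a point of $F$ on every admissible problem.

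(ii) For each $x_1$, some method converges strongly to $P_Fx_1$ on every admissible problem.

(iii) At least one of these conditions holds:

- (a) all but finitely many indices belong to infinitely many of the sets $W_n$;
- (b) all but finitely many indices belong to some $W_n$, and $m_n\to\infty$.

In particular, sliding windows with $\min W_n\to\infty$ cannot replace growing memory, however long the windows are. Nor can a one-pass method succeed if it compresses its list to a bounded size at infinitely many prescribed times.

To measure what a fixed number of points can achieve, put

$$\mathcal V_N=\sum_{n=1}^{N}\|x_n-T_nGx_n\|^2+\mathrm{Var}(x_1,\dots,x_N).$$

A bound on $\mathcal V_N$ that is uniform in $N$ implies strong convergence and vanishing residuals. Let $v(m,N)$ be the infimum, over one-pass $m$-point methods, of the supremum of $\mathcal V_N/D^2$ over problems with $\mathrm{dist}(x_1,F)\le D$. The method may know $N$ and $D>0$. Condition (C) plays no role here.

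**Theorem 4** If $m,N\ge1$ and $\dim H_1\ge2m$, then

$$10^{-10}\,m^{-9/2}\,N^{1/(2m+1)}\ \le\ v(m,N)\ \le\ 208\,N^{1/(2m+1)}.$$

The upper bound holds in every dimension for algorithm (5) with $r_j=DN^{-j/(2m+1)}$. The lower bound already holds for $G=I$ and projections onto lines through a common point.

One, two and three stored points therefore give the orders $N^{1/3}$, $N^{1/5}$ and $N^{1/7}$. In infinite dimension, as $N\to\infty$, the least $m$ with $v(m,N)\le400$ lies between $(\frac19-o(1))\ln N/\ln\ln N$ and $\lceil\ln N\rceil$.

## IV. Some Applications

### A. Split Minimization Problem

Let $\phi,g_1,g_2,\dots$ be proper lower semicontinuous convex functions on $H_1$, and let $\varphi$ be such a function on $H_2$. We seek $x$ that minimizes $\phi$ and every $g_n$, with $Ax$ minimizing $\varphi$. Take $B_1=\partial\phi$, $B_2=\partial\varphi$ and $T_n=\mathrm{prox}_{g_n}$.

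Suppose that a solution exists and that each function occurs infinitely often in $\{g_n\}$. Theorem 1 gives strong convergence to the solution nearest $x_1$. The order is arbitrary, and the algorithm need not know which function it is using.

All mappings in our lower bounds are metric projections, and hence proximal mappings of indicator functions. Theorems 3 and 4 therefore remain valid within this class of problems.

### B. Equilibrium Problem

Let $C$ be nonempty, closed and convex. Let $\Theta:C\times C\to\mathbb R$ be monotone, zero on the diagonal, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. Its equilibrium resolvent is firmly nonexpansive, and its fixed points are exactly the equilibria [13]. It is also the resolvent of a maximal monotone operator [23].

Theorem 1 thus applies to a consistent split equilibrium problem with a sequence of additional equilibrium constraints whose resolvents satisfy (C). The zero bifunction on $C\times C$ has resolvent $P_C$. Consequently Theorems 3 and 4 hold for this class as well.

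## V. Conclusion

For deterministic coordinate-free methods with a prescribed schedule in infinite dimension, convergence under (C) requires either perpetual access to almost every mapping or a budget tending to infinity. Over a finite horizon, each additional stored point strictly improves the optimal exponent.

The lower bounds do not cover randomized methods or methods that manipulate coordinates. They also leave open whether bounded memory suffices under the stronger promise that every mapping recurs infinitely often, without a label identifying it.

## Appendix A: Proof of Theorem 1

*Proof:* Steps 1 and 2 apply to every choice of parameters in the algorithm. Fix $z\in F$.

**Step 1. We construct a bounded nondecreasing quantity.**

Let $\Sigma_n$ be the sum of $\|b_k-a^1\|^2$ over the restarts at steps $k<n$, with $a^1$ taken just before each restart. We claim that at the beginning of step $n$,

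$$z\in K(a^1,a^j)\ \text{ for all } j,\qquad \Sigma_n+\|a^1-z\|^2\le\|x_1-z\|^2. \tag{6}$$

This holds initially. Suppose it holds at step $n$. Since $\|y_n-z\|\le\|x_n-z\|$, we have $z\in C_n$. Thus $b_n$ is defined and $z\in K(a^1,b_n)$. This preserves (6) under (R3), and by (4) it also does so under (R2).

Put $E_n=\Sigma_n+\|x_n-a^1\|^2$. From (4) and (6),

$$E_n+\|x_n-z\|^2\le\|x_1-z\|^2. \tag{7}$$

Suppose that $a^j$ was last written with the value $x_k$, at the end of step $k-1$ or initially. No restart has occurred since, so $E_k=\Sigma_n+\|a^j-a^1\|^2$. If (R1) does not apply at step $n$, then $x_{n+1}=b_n\in K(a^1,a^j)$. Hence

$$\|x_{n+1}-x_k\|^2\le E_{n+1}-E_k. \tag{8}$$

Applying the same argument to $a^m=x_n$ gives $\|x_{n+1}-x_n\|^2\le E_{n+1}-E_n$. This is also true under (R1), so $\{E_n\}$ is nondecreasing.

The first half-space in (5) gives $\|x_n-y_n\|\le2\|b_n-x_n\|$. Therefore

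$$\|x_n-y_n\|^2\le4\bigl(r_{m_n}^2+E_{n+1}-E_n\bigr). \tag{9}$$

**Step 2. If $k<l$, $j\le m_k$ and $0<r_j<\infty$, then**

$$\|x_l-x_k\|\le5\Bigl(r_j+\frac{E_l-E_k}{r_j}\Bigr). \tag{10}$$

Write $\Delta=E_l-E_k$. The update rules ensure that the current iterate is always within $r_j$ of $a^j$.

Let $t_1<\dots<t_q$ be the indices in $(k,l]$ such that $a^j$ is replaced at step $t_i-1$. If there are none, then $\|x_l-x_k\|\le2r_j$. Otherwise,

$$\|x_{t_1-1}-x_k\|\le2r_j,\qquad \|x_{t_1}-x_{t_1-1}\|\le\sqrt\Delta,\qquad \|x_l-x_{t_q}\|\le r_j.$$

By (8), the squares of the lengths $\|x_{t_{i+1}}-x_{t_i}\|$ sum to at most $\Delta$. The lengths that are at least $r_j$ therefore sum to at most $\Delta/r_j$.

A shorter length can occur only at a restart. Between consecutive restarts, $E_n$ increases by at least $r_1^2\ge r_j^2$. There are thus at most $1+\Delta/r_j^2$ shorter lengths. Altogether,

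$$\|x_l-x_k\|\le4r_j+\sqrt\Delta+2\Delta/r_j,$$

which implies (10).

**Step 3. We prove convergence and identify the limit.**

The sequence $\{E_n\}$ converges. Since $m_n\to\infty$ and $r_j\to0$, inequality (10) shows that $\{x_n\}$ is Cauchy. Let $p$ be its limit. By (9), also $y_n\to p$.

Passing to the limit in $\|y_n-z\|\le\|Gx_n-z\|\le\|x_n-z\|$ gives $\|Gp-z\|=\|p-z\|$. Hence $p\in\Gamma$ by Lemma 1. It follows that $\|T_np-y_n\|\le\|p-x_n\|$, so $T_np\to p$.

Under (C), we have $p\in F$. There are no restarts, so (7) gives $\|p-x_1\|\le\|z-x_1\|$ for every $z\in F$. Thus $p=P_Fx_1$. ∎

## Appendix B: Proof of Theorem 2

*Proof:* Steps 1–3 use only $\dim H_1\ge2m$ and will also serve for Theorem 4. Set

$$\beta=m^{-1/2},\qquad \kappa=10^{-4}m^{-2}.$$

Let $V_1$ be the direction space of the affine hull of the initial list. Choose $z$ with $x_1-z\perp V_1$ and $\|x_1-z\|=D>0$. Choose a $2m$-dimensional affine subspace $Z$ containing $z$ and the initial list. We place the origin at $z$.

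**Step 1. We reduce the method to a game.**

A *position* is a pair $(s,V)$, where $V\subset Z$ is a subspace, $\dim V\le m-1$, and $s\in Z\cap V^\perp$. A *move* is a nonzero $d\in Z$ with

$$d\perp V,\qquad d\perp s+d.$$

A *reply* is a position $(s',V')$ satisfying

$$V'\subset V+\mathbb Rd,\qquad s'=s+d+e,\qquad e\in V+\mathbb Rd,\qquad \|e\|\le\kappa\|d\|.$$

Since $s+d\perp V+\mathbb Rd$, every reply satisfies

$$\|s'\|^2=\|s\|^2-\|d\|^2+\|e\|^2. \tag{11}$$

Thus $\sum\|d\|^2\le2D^2$ in any play starting at $(x_1,V_1)$.

The method determines a position: write the affine hull of its list as $s+V$, with $s\perp V$. Fix a tolerance $0<\tau\le\kappa$. To play a move $d$, put $p=s+d$, which will be nonzero for all our moves. Present $T_n=P_{\mathbb Rp}$ at successive steps until the iterate $x$ satisfies $\|x-p\|\le\tau\|d\|$.

This projection is constantly equal to $p$ on $M=p+V+\mathbb Rd$. Since $M$ contains the list, all points constructed during these steps remain in $M$. Moreover,

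$$\|q\|^2=\|p\|^2+\|q-p\|^2\qquad(q\in M). \tag{12}$$

If the presentation ends, the new point $s'$ is therefore the projection of $p$ onto the new affine hull. Both $\|s'-p\|$ and $\|x-s'\|$ are at most $\tau\|d\|$. So the method has made a reply.

At each step of the presentation,

$$\|x_n-T_nx_n\|=\|x_n-p\|>\tau\|d\|. \tag{13}$$

For the first step, this follows from $\|x_n-p\|\ge\|d\|$.

**Step 2. We describe a basic move.**

Call a unit vector $u$ *free* if $\mathrm{dist}(u,V)\ge\beta$. Among any $m$ orthonormal vectors at least one is free, because $\sum_i\|P_Vu_i\|^2\le m-1$.

Let $X$ be a subspace with $V\subset X\subset Z$, and put $y=P_Xs$. Then $y\perp V$. A nonzero $d\in X$ is a move exactly when $d\perp V$ and $d\perp y+d$. Such moves keep $V\subset X$, leave $s-y$ unchanged, and decrease $\|y\|^2$ by the amount given in (11).

Suppose that $\dim X\ge m+1$, that $u\in X$ is a unit vector, and that $0<\delta\le\|y\|/2$. Let $w$ be the projection of $u$ onto the nonzero subspace $X\cap(V+\mathbb Ry)^\perp$. Put $\nu=w/\|w\|$, or take any unit vector of that subspace if $w=0$. Define

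$$d(u,\delta)=-\frac{\delta^2}{\|y\|^2}\,y+\delta\sqrt{1-\frac{\delta^2}{\|y\|^2}}\ \nu .$$

This is a move of length $\delta$, and

$$\langle u,d(u,\delta)\rangle\ge-\delta^2/\|y\|. \tag{14}$$

Suppose in addition that $u$ is free and $|\langle u,y\rangle|\le\beta\|y\|/2$. Then

$$\|w\|^2=\mathrm{dist}(u,V)^2-\frac{\langle u,y\rangle^2}{\|y\|^2}\ge\frac34\beta^2,$$

and consequently

$$\langle u,d(u,\delta)\rangle\ge\tfrac34\beta\delta-\tfrac14\beta\delta=\tfrac12\beta\delta. \tag{15}$$

**Step 3. We define a recursive strategy.**

The strategy tries to move in a chosen direction. While that direction is not free, it plays on a smaller scale in an orthogonal direction. The method cannot block $m$ such directions at once.

Fix numbers $0<\theta_i\le\kappa^2$. A *call of depth $j$*, where $0\le j\le m$, is given a subspace $X\supset V$ of codimension $j$ in $Z$ and orthonormal vectors $u_1,\dots,u_j\in Z$. All its moves lie in $X$. Write $y=P_Xs$. The *radius* $\rho>0$ of the call is the initial value of $\|y\|$.

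A call can end in two ways. It is *interrupted*, with one of $u_1,\dots,u_j$ free, or it is *exhausted*, with $\|y\|\le\kappa\rho$. A call of depth $m$ is interrupted immediately, as Step 2 permits.

A call of depth $j<m$ proceeds in rounds $i=1,2,\dots$, grouped into *legs*. Put $h=\beta\kappa\rho/4$. Round $i$ uses $\delta=\theta_i\rho$ and is defined as follows.

1. If $\|y\|\le\kappa\rho$, end the call as exhausted without starting the round.
2. If $i=1$ or $\|y-\bar y\|\ge h$, begin a new leg. To do so, set $\bar y=y$ and choose a unit vector $u\in X$ orthogonal to $y,u_1,\dots,u_j$.
3. Compute $d=d(u,\delta)$, but do not play it. Make a call of depth $j+1$ with the subspace $X'=X\cap(y+d)^\perp$ and the vectors $u_1,\dots,u_j,u$.
4. If this subcall is exhausted, finish the round. We call it an *inner round*.
5. If the subcall is interrupted and one of $u_1,\dots,u_j$ is free, end the present call as interrupted. Otherwise $u$ is free. Play $d(u,16\delta/\beta)$, computed in $X$ at the current position, and finish the round. We call it a *push round*.

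The strategy consists of the call of depth $0$, with $X=Z$ and radius $D$. This call cannot be interrupted.

We check that the instructions are legitimate. The vector $u$ exists because $\dim X=2m-j\ge m+1>j+1$. At the start of a round, $\delta\le\kappa\|y\|$. Our constants also give $19\delta/\beta\le h$.

Let $y_0$ be the value of $y$ at the start of the round. We have $V\subset X'$ and $P_{X'}s=-d$, so the subcall has radius $\delta$. During the subcall,

$$y=y_0+d+y',\qquad \|y'\|\le\delta,\qquad \|y\|^2=\|y_0\|^2-\delta^2+\|y'\|^2, \tag{16}$$

where $y'=P_{X'}s$. In particular, $\|y-y_0\|\le2\delta$. Just before a push we therefore have

$$\|y\|\ge\tfrac34\kappa\rho,\qquad |\langle u,y\rangle|\le h+2\delta\le\tfrac32h\le\tfrac12\beta\|y\|,\qquad 16\delta/\beta\le\tfrac12\|y\|.$$

So the push is defined, and (15) applies to it.

Define the *gain* of a round as its increase in $\langle u,y\rangle$, and its *cost* as its decrease in $\|y\|^2$. By (11), (15) and (16), a push round has

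$$\text{gain}\ge-2\delta+\Bigl(\frac\beta2-\kappa\Bigr)\frac{16\delta}{\beta}\ge2\delta,\qquad \frac{\delta^2}{2}\le\text{cost}\le257m\delta^2. \tag{17}$$

At the end of an inner round, $\|y'\|\le\kappa\delta$. By (14) and (16), such a round has

$$\text{gain}\ge-2\kappa\delta,\qquad \frac{\delta^2}{2}\le\text{cost}\le\delta^2. \tag{18}$$

Every round displaces $y$ by at most $19\delta/\beta\le h$. This gives two facts about legs.

(L1) The accumulated gain within a leg never exceeds $2h$.

(L2) A leg followed by another leg of the same call displaces $s$ by at least $h$.

**Step 4. With $\theta_i=\kappa^2/i$, the play is infinite and $s$ does not converge.**

The total cost of the completed rounds of a call is at most $257m\rho^2\sum_i\theta_i^2<\rho^2/2$. Hence no call is exhausted, and the call of depth $0$ never ends.

Calls of depth $m$ end immediately. There is therefore a call that never ends but all of whose subcalls end. It has infinitely many rounds, all of them push rounds. By (17), their total gain is infinite. By (L1), the call has infinitely many legs. By (L2), the successive values of $s$ are not Cauchy.

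We also need the following property of consecutive moves $d,d'$:

$$\|d'\|\ge\kappa^{2m}\|d\|. \tag{19}$$

Suppose that $d$ is the push in round $i$ of some call. If the next push belongs to an ancestor of that call, it is longer than $d$. Otherwise it belongs to round $i+1$ of the same call, or to the first round of a new descendant. Its length is then $(\theta_{i+1}/\theta_i)\theta_1^l\|d\|$ for some $0\le l\le m-1$. This proves (19).

**Step 5. With $\tau=\kappa^{2m}$, the method replies to every move.**

Let $p_n$ be the vector $p$ used at step $n$, and put $p_0=x_1$. For consecutive moves, (12) and (19) give

$$\|p'\|^2=\|p\|^2+\|e\|^2-\|d'\|^2\le\|p\|^2.$$

Also $\|p_1\|\le\|p_0\|$. Thus $\sigma_n=(\|p_{n-1}\|^2-\|p_n\|^2)^{1/2}$ is defined.

Consider a move whose presentation begins at step $N$, and imagine continuing it forever, so that $p_n=p_N$ for $n\ge N$. We show that $x_n\to p_N$.

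Choose orthonormal vectors $e_1,\dots,e_N$ in $H_1$ orthogonal to $V_1$. Define

$$U_n=V_1+\mathrm{span}\{e_i:i\le\min(n,N)\},\qquad \tilde p_n=x_1+\sum_{i\le\min(n,N)}\sigma_ie_i.$$

The affine subspaces $\tilde p_n+U_n^\perp$ are decreasing and eventually constant. Run the method a second time, using their projections $\tilde T_n$. In this run, all points available during step $n$ lie in $x_1+U_n$, where $\tilde T_n$ is constantly equal to $\tilde p_n$.

We claim that the method observes the same distances in both runs. Suppose that before step $n$ the two lists, augmented by $p_{n-1}$ and $\tilde p_{n-1}$ respectively, have the same mutual distances. This is true for $n=1$. For corresponding stored points $q,\tilde q$, identity (12) and orthogonality give

$$\|q-p_n\|^2=\|q-p_{n-1}\|^2+\sigma_n^2=\|\tilde q-\tilde p_{n-1}\|^2+\sigma_n^2=\|\tilde q-\tilde p_n\|^2.$$

The lists augmented by $p_n$ and $\tilde p_n$ are thus isometric, and so are their affine hulls. The method makes the same choices in both runs and completes the step in both. This proves the claim by induction.

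By hypothesis, the second run converges weakly to a point of $\tilde p_N+U_N^\perp$. It stays in the finite-dimensional space $x_1+U_N$, which meets that subspace only at $\tilde p_N$. Hence, for $n>N$,

$$\|x_n-p_N\|=\|\tilde x_n-\tilde p_N\|\to0.$$

The presentation therefore ends.

**Step 6. The resulting problem has the stated properties.**

Steps 4 and 5 define an infinite sequence of lines $\ell_n=\mathbb Rp_n$. The lengths of the moves tend to zero. At the ends of the moves, the iterate and the vector $p$ are both within $\tau\|d\|$ of $s$. Thus neither $\{x_n\}$ nor $\{p_n\}$ converges. Since $Z$ is finite-dimensional, (ii) follows.

The norms $\|p_n\|$ converge to some number $c$, and $p_{n+1}-p_n\to0$. Suppose that $P_{\ell_n}x\to x$ for some $x\ne0$. Then every cluster point of $\{p_n\}$ belongs to $\{\pm cx/\|x\|\}$. A bounded sequence in $Z$ with vanishing increments and at most two cluster points converges, which is a contradiction. Hence $T_nx\to x$ only for $x=0$. This proves (i). ∎

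## Appendix C: Proof of Theorem 3

*Proof:* Clearly (ii) implies (i).

**Step 1. Statement (i) implies (iii).**

Take $G=I$. Suppose first that infinitely many indices belong to no $W_n$. At these indices let $T_i$ be the constant mapping with value $z$, and elsewhere let $T_i=I$. The problem is admissible with $F=\{z\}$, but the run does not depend on $z$. This contradicts (i).

If (iii) fails, we may therefore assume that $m_n\le m$ infinitely often, for some $m$, and that infinitely many indices belong to only finitely many $W_n$. We choose increasing sequences $\{n_k\}$ and $\{i_k\}$ such that

$$m_{n_k}\le m,\qquad i_k\in W_n\ \Longrightarrow\ n_k\le n<n_{k+1}.$$

Given $n_k$, choose $i_k$ larger than the preceding choices, outside $\bigcup_{n<n_k}W_n$, and belonging to only finitely many $W_n$. Then choose $n_{k+1}$ sufficiently large with $m_{n_{k+1}}\le m$.

Given any sequence $\{S_k\}$, set $T_{i_k}=S_k$ and let all other $T_i$ be the identity. This preserves admissibility and the common fixed point set. The run before step $n_1$ does not depend on $\{S_k\}$.

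Regard the steps $n_k,\dots,n_{k+1}-1$ as a single step. We obtain a one-pass $m$-point method that converges weakly to a solution for every admissible sequence $\{S_k\}$. This contradicts Theorem 2.

**Step 2. Condition (b) implies (ii).**

During step $n$, process the indices of $W_n$ one after another by (5), with the radii of Theorem 1. Let the size of the list grow so that it equals $\inf_{l\ge n}m_l$ at the beginning of step $n$.

The processed sequence contains all but finitely many $T_i$. If its values at $x$ tend to $x$, then $T_ix\to x$, and hence $x\in\Omega$. It therefore has the same common fixed point set and satisfies (C). Theorem 1 applies.

**Step 3. Condition (a) implies (ii).**

This is the usual argument for Haugazeau's method; compare [3] and [12]. Let $\mathcal I$ be the set of indices available infinitely often. It is cofinite, so (C) gives $\bigcap_{i\in\mathcal I}\mathrm{Fix}(T_i)=\Omega$.

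Choose a sequence $i(k)$ in which every element of $\mathcal I$ recurs with bounded gaps, the bound depending on the element. For example, use the $j$th element of $\mathcal I$ when $k$ is an odd multiple of $2^{j-1}$.

Apply (5) to $\{T_{i(k)}\}$ with $m=2$, $r_1=\infty$ and $r_2=0$, waiting whenever the next index is unavailable. Number the iterates by $k$. Step 1 of Appendix A gives

$$x_{k+1}-x_k\to0,\qquad x_k-T_{i(k)}Gx_k\to0,\qquad \|x_k-x_1\|\le\mathrm{dist}(x_1,F).$$

The bounded gaps imply $x_k-T_iGx_k\to0$ for every $i\in\mathcal I$. By demiclosedness and Lemma 1, every weak cluster point lies in $F$. The last inequality forces each such point to equal $P_Fx_1$, and then forces strong convergence. ∎

## Appendix D: Proof of Theorem 4

*Proof:* Put $R=N^{1/(2m+1)}$.

**Step 1. We prove the upper bound.**

Let $r_j=DR^{-j}$ for $0\le j\le m$. By (7), we have $0\le E_n\le D^2$ and $\|x_l-x_k\|\le2D$. Thus (10) also holds for $j=0$.

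Fix $k<l$ and write $\Delta=E_l-E_k$. If $\sqrt\Delta\le r_m$, then (10) gives $\|x_l-x_k\|\le10r_m$. Otherwise choose $1\le j\le m$ with $r_j<\sqrt\Delta\le r_{j-1}$. Applying (10) at these two scales gives

$$\|x_l-x_k\|\le10\Delta/r_j,\qquad \|x_l-x_k\|\le10r_{j-1}.$$

Multiplying these bounds, we find in either case that

$$\|x_l-x_k\|^2\le100\bigl(R(E_l-E_k)+r_m^2\bigr).$$

Since $Nr_m^2=RD^2$, the quadratic variation is at most $200RD^2$. By (9), the squared residuals sum to at most $8RD^2$.

**Step 2. We bound the variation in the game from below.**

Use the notation of Appendix B, with $G=I$. If $R<\kappa^{-2}$, let every $T_n$ be the projection onto a line through $z$ orthogonal to $x_1-z$. Then $\mathcal V_N\ge D^2\ge\kappa^2RD^2$, which suffices.

Now suppose that $R\ge\kappa^{-2}$. Use the strategy of Appendix B with $\theta_i=1/R$. By (17) and (18), a call has at most $2R^2$ completed rounds. Downward induction on the depth shows that every call ends. In particular, the call of depth $0$ is exhausted.

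We claim that during an exhausted call of depth $j<m$ and radius $\rho$, the quadratic variation of the successive values of $s$ is at least

$$\Bigl(1-\frac1{2m}\Bigr)^{m-j}\beta\kappa^2R\rho^2. \tag{20}$$

We argue by downward induction on $j$. Let $a$ and $b$ be the numbers of push rounds and inner rounds of this call, and recall that $\delta=\rho/R$.

*Case 1: $a>R^2/(1028m^2)$.* By (17), (18) and $b\le2R^2$, the total gain is at least

$$2\delta a-2\kappa\delta b\ge15\kappa R\rho.$$

By (L1), the number of legs is at least $15\kappa R\rho/(2h)=30R/\beta$. All but the last displace $s$ by at least $h$. The variation is therefore at least

$$(16R/\beta)\,h^2=\beta\kappa^2R\rho^2.$$

*Case 2: $a\le R^2/(1028m^2)$.* The push rounds cost at most $\rho^2/(4m)$ in total. The whole call costs at least $(1-\kappa^2)\rho^2$. By (18),

$$b\delta^2\ge\Bigl(1-\frac1{2m}\Bigr)\rho^2.$$

This case cannot occur at depth $m-1$, where there are no inner rounds. At smaller depths, the inner rounds contain $b$ exhausted subcalls of radius $\delta$, on nonoverlapping intervals of the play. Their variations add, and the induction hypothesis gives (20).

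For $j=0$, we conclude that the whole play has variation at least $\frac12\beta\kappa^2RD^2$.

**Step 3. We transfer the bound to the method.**

Present the moves with tolerance $\tau=\kappa$. A call of depth $j$ has radius $DR^{-j}$, so every move has length at least $DR^{-m}$.

If the presentations occupy all of the first $N$ steps, then (13) gives

$$\mathcal V_N\ge N\kappa^2D^2R^{-2m}=\kappa^2RD^2.$$

Otherwise the play finishes in fewer than $N$ steps, and we repeat its last projection thereafter. Let $s_0,s_1,\dots$ be the successive values of $s$, and let $x_{n_0},x_{n_1},\dots$ be the corresponding iterates. We have $s_0=x_1$, and Step 1 of Appendix B gives

$$\sum_k\|x_{n_k}-s_k\|^2\le\kappa^2\sum\|d\|^2\le2\kappa^2D^2.$$

Using $\|v_1+v_2+v_3\|^2\le3\sum_i\|v_i\|^2$, we obtain

$$\tfrac12\beta\kappa^2RD^2\le\mathrm{Var}(s_0,s_1,\dots)\le3\,\mathrm{Var}(x_1,\dots,x_N)+12\kappa^2D^2.$$

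Since $\beta R\ge48$, both cases yield

$$\mathcal V_N\ge\tfrac1{12}\beta\kappa^2RD^2\ge10^{-10}m^{-9/2}N^{1/(2m+1)}D^2.\qquad∎$$
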